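# The Discrete Picard Condition for the Projected Problems of LSQR, LSMR and CGME under White Noise and Power-Law Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Krylov methods for a linear discrete ill-posed problem regularize a sequence of small projected problems. This presupposes that the projected problems inherit the discrete Picard condition: their noise-free solutions should stay bounded, although the Krylov subspaces are generated by noisy data. It has been argued that inheritance is lost once the Ritz values leave their natural order. We study the question in exact arithmetic for Gaussian white noise, singular values $j^{-\alpha}$ with $\alpha>1/2$, and a true solution whose SVD coefficients have modulus $j^{-s}$. We prove that LSQR inherits the condition for every $s>1/2$, that is, whenever the original problem satisfies it. LSMR inherits it for $s>3/2$ and violates it for $1/2<s<3/2$. CGME always inherits it. The bounds hold in probability, uniformly in the iteration number $k$ and the problem size, and for LSQR with $s>1$ also uniformly in the noise level. The main step is an arcsine law for the Lanczos polynomials. For large problems it shows that, with high probability and up to logarithms, the projectors behind LSQR and LSMR have norms $k^{1/2}$ and $k^{3/2}$. Randomness is essential: in infinite dimensions both solvers violate the condition for a generic square-summable noise.

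## 1. Introduction and Preliminaries

Let $A$ be an ill-conditioned matrix with $n$ columns, singular values $\sigma_1>\cdots>\sigma_n>0$, and left and right singular vectors $u_j$ and $v_j$. We are concerned with the linear discrete ill-posed problem
$$\min_x\|Ax-b\|,\qquad b=\hat b+e,\qquad \hat b=Ax_{true},\tag{1.1}$$
where $e$ is Gaussian white noise with covariance $\eta^2I$, $\eta>0$. The regularization of (1.1) rests on the discrete Picard condition [8]. As in [10], we take this to mean that $\|x_{true}\|$ is bounded independently of $n$.

Large problems are solved in the Krylov subspaces $\mathcal K_k=\mathcal K_k(A^TA,A^Tb)$. Lanczos bidiagonalization started from $b$ gives
$$AQ_k=P_{k+1}B_k,\qquad A^TP_k=Q_k\bar B_{k-1}^T.$$
Here $P_k$ and $Q_k=(q_1,\dots,q_k)$ have orthonormal columns, and those of $Q_k$ span $\mathcal K_k$. The matrix $B_k$ is $(k+1)\times k$ bidiagonal, and $\bar B_{k-1}$ consists of its first $k$ rows. CGME, LSQR [17] and LSMR [6] each solve a small projected problem built from these matrices, and their hybrid variants regularize it [3]. Removing the noise from the right-hand sides of the projected problems gives the solutions
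$$\begin{aligned}
\hat x_k^{cgme}&=Q_k\bar B_{k-1}^{-1}P_k^T\hat b,\qquad \hat x_k^{lsqr}=Q_kB_k^\dagger P_{k+1}^T\hat b,\\
\hat x_k^{lsmr}&=Q_k(Q_{k+1}^TA^TAQ_k)^\dagger Q_{k+1}^TA^T\hat b.
\end{aligned}\tag{1.2}$$
The projection matrices still depend on $e$. A solver *inherits* the discrete Picard condition if $\|\hat x_k\|$ is bounded independently of $k$ and $n$. For LSQR this definition is due to Jia [10, Section 9].

Gazzola and Novati [7] proved inheritance results for noise-free data under additional assumptions. For noisy data, Jia [10] argued without proof that inheritance fails once the Ritz values stop approximating the large $\sigma_j$ in natural order. He concluded that hybrid LSQR then lacks a mathematical basis. The order of the Ritz values is studied further in [11], and [10, 12] find that LSMR regularizes much like LSQR. The white-noise analysis of Hucker and Reiß [9] bounds the error of a suitably stopped iterate, which is a different quantity from (1.2).

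The vector $\hat x_k^{lsqr}$ is also a least-squares projection of $x_{true}$. Such projections can be unbounded [18]. The classical criteria for convergence for all solutions, reviewed in [14], require uniformly bounded projectors, and we shall see that this fails here. We therefore ask: *how smooth must $x_{true}$ be for each solver to inherit the discrete Picard condition from noisy data, and is the answer the same for all three?*

We use the model of mildly and moderately ill-posed problems from [10],
$$\sigma_j=j^{-\alpha},\qquad |u_j^T\hat b|=\sigma_j^{1+\beta},\qquad \alpha>\tfrac12,\quad\beta>0.\tag{1.3}$$
Put $s=\alpha\beta$ and $x_j=v_j^Tx_{true}$. Then $|x_j|=j^{-s}$, so (1.1) satisfies the Picard condition exactly when $s>1/2$. The noise overtakes the signal at the index $k_0=\eta^{-1/(\alpha+s)}$.

The table summarizes our results for $s>1/2$, fixed $\eta$ and $n=\infty$. The orders hold almost surely for large $k$, up to powers of $\log k$.

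| Solver | Norm of $x_{true}\mapsto\hat x_k$ | Bound on the error of $\hat x_k$ | Inheritance |
|---|---|---|---|
| CGME | $1$ | $k^{1/2-s}$ | yes |
| LSQR | $k^{1/2}$ | $k^{1/2-s}$ | yes |
| LSMR | $k^{3/2}$ | $k^{3/2-s}$ | yes if $s>3/2$, no if $s<3/2$ |

The upper bounds are uniform in $n$. The Picard bound for LSQR is also uniform in $\eta$ if $s>1$. For $1/2<s\le1$ our bound grows like $k_0^{1-s}$, up to logarithms, as $\eta\to0$.

The difficulty is that we need estimates at every degree for polynomials orthogonal with respect to random weights. Strong asymptotics are available for smooth discrete weights [1], and for random weights when the degree is a small power of the number of nodes [4]. Here a polynomial of degree $k$ resolves about $k$ of the random weights one by one. We handle this with a nearly conserved quantity, modelled on the loop equations of random matrix theory [13].

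Section 2 derives exact formulas for (1.2) and shows that inheritance fails for generic noise. Section 3 proves the arcsine law, and Section 4 determines the norms of the projectors. Section 5 answers the question above, and Section 6 concludes.

We assume exact arithmetic and write $M=A^TA$, $\lambda_j=\sigma_j^2$ and $b_j=u_j^Tb$. We allow $n=\infty$, with $\sigma_n=0$; under (1.3), $A^Tb$ is then almost surely square summable. Positive constants $c,C$ depend only on $\alpha$ and $\beta$. We write $X\lesssim Y$ for $X\le(\log k)^CY$, and $X\simeq Y$ for $X\lesssim Y\lesssim X$. We write $X\asymp Y$ for $cY\le X\le CY$. In all estimates $k<n$, and $k$ exceeds a threshold depending only on $\alpha$ and $\beta$. *With high probability* means with probability at least $1-Ck^{-2}$.

## 2. The projectors behind CGME, LSQR and LSMR

Let $\langle y,z\rangle_m=y^TM^mz$, with norm $\|\cdot\|_m$. Let $\Pi_k^{(m)}$ be the projector onto $\mathcal K_k$ that is orthogonal in this inner product. We have $P_k^T\hat b=\bar B_{k-1}Q_k^Tx_{true}$. The other two vectors in (1.2) minimize $\|A(y-x_{true})\|$ and $\|M(y-x_{true})\|$ over $y\in\mathcal K_k$. Hence
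$$\hat x_k^{cgme}=\Pi_k^{(0)}x_{true},\qquad \hat x_k^{lsqr}=\Pi_k^{(1)}x_{true},\qquad \hat x_k^{lsmr}=\Pi_k^{(2)}x_{true}.$$
For $n=\infty$ these formulas are the definitions. Since $\|\Pi_k^{(0)}\|=1$, CGME always inherits the Picard condition.

We identify a polynomial $p$ with the vector $p(M)A^Tb$. Let $\pi_m$ be the monic polynomial of degree $k$ that is $\langle\cdot,\cdot\rangle_m$-orthogonal to all polynomials of lower degree. Define
$$z_1=\frac{\pi_0}{\|\pi_0\|},\qquad z_2=\frac{M\pi_1}{\|M\pi_1\|},\qquad \nu_1=\frac{\|\pi_1\|_0}{\|\pi_0\|_0},\qquad \nu_2=\frac{\|\pi_2\|_0\|\pi_1\|_2}{\|\pi_1\|_1^2}.$$
The unit vectors $z_1=\pm q_{k+1}$ and $z_2$ are both orthogonal to $\mathcal K_k$.

**Theorem 2.1.** *Let all $b_j\ne0$ and $1\le k<n$. For $m=1,2$,*
$$\Pi_k^{(m)}=\Pi_{k+1}^{(m-1)}-\nu_m\frac{\pi_m}{\|\pi_m\|}z_m^T.\tag{2.1}$$
*If $r_k^{lsqr}$ and $r_k^{lsmr}$ are the residuals of the two solvers applied to (1.1), then*
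$$\|\Pi_k^{(1)}\|=\nu_1=\frac{\|A^Tr_k^{lsqr}\|}{\|A^Tr_k^{lsmr}\|}.\tag{2.2}$$

*Proof.* Let $y=\Pi_{k+1}^{(m-1)}x$. The vector $x-y$ is orthogonal to $M^{m-1}\mathcal K_{k+1}\supset M^m\mathcal K_k$, so $\Pi_k^{(m)}x=\Pi_k^{(m)}y$. The coefficient of $\lambda^k$ in $y$ is $\gamma=\langle x,\pi_{m-1}\rangle_{m-1}/\|\pi_{m-1}\|_{m-1}^2$. Therefore $\Pi_k^{(m)}y=y-\gamma\pi_m$, which is (2.1).

By (2.1), $I-\Pi_k^{(1)}$ is the identity on $\mathcal K_{k+1}^\perp$ and maps $\mathcal K_{k+1}$ into itself with norm $\nu_1\ge1$. A nontrivial projector has the same norm as its complement, so $\|\Pi_k^{(1)}\|=\nu_1$.

The vectors $R=A^Tr_k^{lsqr}$ and $S=A^Tr_k^{lsmr}$ lie in $\mathcal K_{k+1}$, with $R\perp\mathcal K_k$ and $S\perp M\mathcal K_k$. They are thus multiples of $\pi_0$ and $\pi_1$. Since $R-S\in M\mathcal K_k$, the cosine of the angle between them is $\|S\|/\|R\|$. Since $\langle\pi_0,\pi_1\rangle_0=\|\pi_0\|_0^2$, it also equals $1/\nu_1$. ∎

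Identity (2.2) is an instance of the angle relations between orthogonal and minimal residual methods in [5]. The next theorem shows that no smoothness of $x_{true}$ guarantees inheritance for arbitrary small noise.

**Theorem 2.2.** *Let $n=\infty$, let $A$ be any compact injective operator with simple singular values, and let infinitely many $x_j$ be nonzero. Then for all $e$ in a dense $G_\delta$ subset of the closed range of $A$, the sequences $\hat x_k^{lsqr}$ and $\hat x_k^{lsmr}$ are both unbounded.*

*Proof.* Fix $m\in\{1,2\}$ and $K>0$. Consider the set of $b$ for which some $k$ has $\dim\mathcal K_k=k$ and $\|\Pi_k^{(m)}x_{true}\|>K$. It is open, so by Baire's theorem it suffices to show that it is dense.

Let $b'$ have nonzero coefficients exactly on a finite set $F$, and put $k=|F|+1$. Take distinct $j,l\notin F$ with $x_j\ne0$. Let $z=\sigma_j^{-m}v_j\pm\sigma_l^{-m}v_l$, with the sign chosen so that $\pm x_jx_l\ge0$. Choose $u\in\operatorname{span}\{u_j,u_l\}$ with $\prod_{i\in F}(M-\lambda_iI)A^Tu=z$.

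For $b=b'+tu$ with $t\ne0$, we have $\mathcal K_k=\mathcal K_{k-1}+\operatorname{span}\{z\}$. As $t\to0$, $\mathcal K_{k-1}$ tends to $\operatorname{span}\{v_i:i\in F\}$, so
$$\Pi_k^{(m)}x_{true}\to\sum_{i\in F}x_iv_i+\tfrac12(\sigma_j^mx_j\pm\sigma_l^mx_l)z.$$
The limit has norm at least $\frac12(\sigma_j/\sigma_l)^m|x_j|$, which exceeds $K$ for large $l$. ∎

## 3. An arcsine law for the Lanczos polynomials $\pi_m$

In this section and the next we assume (1.3), but we also allow $\hat b=0$. Scaling $b$ changes neither $\mathcal K_k$ nor the polynomials $\pi_m$. We may therefore assume
$$\mathbb Eb_j^2=\tau\lambda_j^{1+\beta}+1-\tau,\qquad 0\le\tau<1.$$
No constant will depend on $\tau$.

Fix $m\in\{0,1,2\}$ and put $w_j=\lambda_j^{m+1}b_j^2$, so that $\|p\|_m^2=\sum_jw_jp(\lambda_j)^2$. We have $\sum_j\mathbb Ew_j\le C$. Also, every nondegenerate Gaussian variable $X$ satisfies $\mathbb P(X^2\le\delta^2\mathbb EX^2)\le C\delta$. Taking $\delta=k^{-6}$, we get with high probability
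$$\sum_jw_j\le k^2,\qquad w_j\ge k^{-C}\quad\text{for }j\le\min\{n,k^4\}.\tag{3.1}$$

We first deal with the largest singular values, using Lagrange polynomials as in [10, Section 3].

**Lemma 3.1.** *With high probability, $\operatorname{dist}(v_j,\mathcal K_k)\le2^{-k/2}$ for all $j\le k/20$, and $\|\pi_m\|_{m+1}\le C\sigma_k\|\pi_m\|_m$.*

*Proof.* Let $J=\lfloor k/2\rfloor$ and $j\le k/20$. The polynomial
$$\Omega_j(\lambda)=\Big(\frac\lambda{\lambda_j}\Big)^{k-J}\prod_{i\le J,\ i\ne j}\frac{\lambda_i-\lambda}{\lambda_i-\lambda_j}$$
has degree $k-1$. It equals $1$ at $\lambda_j$ and vanishes at the other $\lambda_i$ with $i\le J$. Since $2\alpha>1$, we have $\lambda_i/|\lambda_i-\lambda_j|\le j/|i-j|$. Hence on $[0,\lambda_{J+1}]$,
$$|\Omega_j|\le10^{-k/2}\frac{j^{j-1}}{(j-1)!}\,\frac{j^{J-j}}{(J-j)!}\le10^{-k/2}\exp(2j)\le2^{-k}.$$
The vector $\Omega_j(M)A^Tb/(\sigma_jb_j)\in\mathcal K_k$ is therefore within $k^C2^{-k}$ of $v_j$, by (3.1) with $m=0$.

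Next, $p=\pi_m/\|\pi_m\|_m$ is orthogonal to $\Omega_j$, so $w_j|p(\lambda_j)|\le2^{-k}k$. This gives $w_jp(\lambda_j)^2\le k^C4^{-k}$ for $j\le k/20$. All the other $\lambda_j$ are at most $C\lambda_k$, so $\sum_j\lambda_jw_jp(\lambda_j)^2\le C\lambda_k$. ∎

Now put
$$h=\frac{\sigma_k}k,\qquad t_j=(\lambda_j-\lambda_n)^{1/2},\qquad G_m(y)=\frac1{\|\pi_m\|_m^2}\sum_j\frac{w_j\pi_m(\lambda_j)^2}{t_j^2+y^2}.$$

**Theorem 3.2.** *There is a constant $d=d(\alpha,\beta)$ with the following property. If $n=\infty$ or*
$$\sigma_n^2(\log k)^d\le nh^2,\tag{3.2}$$
*then the following hold with high probability.*

(a) *$G_m(y)\simeq1/(\sigma_ky)$ for $h\le y\le\sigma_k$.*

(b) *If $m\ge1$, every polynomial $p$ of degree at most $k$ satisfies $\|p\|_{m-1}^2\lesssim\sum_jw_jp(\lambda_j)^2/(t_j^2+h^2)$.*

(c) *$\pi_m$ has a zero $\lambda$ with $\lambda-\lambda_n\lesssim h^2$.*

**Remark 3.1.** For $n=\infty$ we have $G_0(y)=q_{k+1}^T(A^TA+y^2I)^{-1}q_{k+1}$. For the arcsine distribution on $[0,\sigma_k^2]$, the same transform equals $1/(y\sqrt{y^2+\sigma_k^2})$. That distribution is the classical weak limit for polynomials with convergent recurrence coefficients [16]. Part (a) says that, up to logarithms, each Lanczos vector follows it down to the scale $\sigma_k/k$.

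The proof needs four lemmas, in which we assume (3.2) and take $d\ge4$ sufficiently large. Until $d$ is fixed, the powers of $\log k$ hidden in $\lesssim$ do not depend on $d$. Note that (3.2) implies $n\ge k^{1+1/(2\alpha+1)}$, and hence $\sigma_n\le k^{-1/4}\sigma_k$.

Set $L=\sigma_k(\log k)^{-d}$ and $\varepsilon=(\log k)^{-d/4}$. A *cell* is one of the intervals $[0,h],(h,2h],\dots$ that lie in $[0,L]$. The right endpoint of a cell $I$ is denoted by $t_I$.

Let $\mu$ be the measure with mass $w_j$ at $t_j$. Treating $j$ as a continuous variable, the image of $\mathbb Ew_j\,dj$ under $j\mapsto t_j$ is
$$\bar\mu=\varrho(t)\,dt,\qquad\varrho(t)=\frac t\alpha\,\lambda^{m-1/(2\alpha)}(\tau\lambda^{1+\beta}+1-\tau),\qquad\lambda=\lambda_n+t^2.$$
Here $|t\varrho'|\le C\varrho$, and $t^{1/\alpha-1}\varrho(t)$ is nondecreasing. Since $1/\alpha<2$, it follows that $\bar\mu(I)\asymp h\varrho(t_I)$ for every cell. It also follows that a subinterval of $I$ of length $\delta h$ has $\bar\mu$-measure at least $c\delta^C\bar\mu(I)$.

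**Lemma 3.3.** *With high probability, $|\mu(I')-\bar\mu(I')|\le\varepsilon\bar\mu(I)$ for every cell $I$ and every interval $I'\subset I$.*

*Proof.* The mean weight $\mathbb Ew_j$ is an increasing function of $t_j$. Let $\bar w$ be its value at $t_I$, and put
$$n_I=\bar\mu(I)/\bar w\asymp ht_I(\lambda_n+t_I^2)^{-1-1/(2\alpha)}.$$
The last expression is unimodal in $t_I$. At $t_I=h$ it is at least $c\min\{h^{-1/\alpha},nh^2/\lambda_n\}$. At $t_I=L$ it is at least $chL^{-1-1/\alpha}$. Thus $n_I\ge c(\log k)^d$ for all cells.

By monotonicity, $|\mathbb E\mu(I')-\bar\mu(I')|\le2\bar w\le\varepsilon\bar\mu(I)/2$. The variables $X_j=w_j-\mathbb Ew_j$ with $t_j\in I$ are independent centred squares of Gaussians. They satisfy
$$\log\mathbb E\exp(uX_j)\le Cu^2(\mathbb Ew_j)^2\quad\text{for }|u|\le c/\bar w,\qquad\sum_{t_j\in I}(\mathbb Ew_j)^2\le C\bar w^2n_I.$$
By Doob's maximal inequality, the probability that some partial sum of the $X_j$ exceeds $\varepsilon\bar\mu(I)/4$ in modulus is at most $2\exp(-c\varepsilon^2n_I)\le2\exp(-c\log^2k)$. A sum over $I'$ is a difference of two partial sums, and there are at most $k$ cells. ∎

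The rest of this section is deterministic. We assume (3.1) and the conclusions of Lemmas 3.1 and 3.3 for $m=0,1,2$. To a polynomial $p$ of degree at most $k$ with $\|p\|_m=1$ we attach the even polynomial $f(t)=p(\lambda_n+t^2)$, so that $\int f^2d\mu=1$.

We use three classical inequalities [2]. A trigonometric polynomial $F$ of degree $D$ satisfies $\|F'\|_\infty\le D\|F\|_\infty$ (Bernstein). If an algebraic polynomial $\varphi$ of degree $D$ satisfies $|\varphi|\le1$ on $[-1,1]$, then $|\varphi'|\le D^2$ there (Markov). Such a $\varphi$ also satisfies $|\varphi(\cos\theta)|\le\exp(D|\operatorname{Im}\theta|)$ for complex $\theta$, which gives
$$|\varphi(z)|\le\exp(2D|\operatorname{Im}z|)\qquad\text{for }|\operatorname{Re}z|\le\tfrac12.\tag{3.3}$$

**Lemma 3.4.** *There is a number $\Lambda$ with $1\le\Lambda\lesssim1$ such that $|f(z)|\le k^C\exp(\Lambda|\operatorname{Im}z|/h)$ whenever $|\operatorname{Re}z|\le\sigma_k/\Lambda$.*

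*Proof.* We damp $f$ near the ends of an interval, as in the theory of incomplete polynomials [15]. Let $r=\lceil\log k\rceil$ and $J=\lceil C_1kr^2\rceil$, with $C_1$ to be chosen. Put
$$F(\theta)=(1-\cos^{2r}\theta)^kf(t_J\cos\theta).$$
This trigonometric polynomial has degree at most $4kr$ and vanishes to order at least $2k$ at $0$ and $\pi$. Bernstein's inequality and Taylor's formula give $|F(\theta)|\le(6r\theta)^{2k}\|F\|_\infty$, and similarly near $\pi$. So the maximum of $|F|$ is attained at distance at least $1/(6r)$ from $0$ and $\pi$. Within $1/(8kr)$ of that point we have $|F|\ge\|F\|_\infty/2$. The corresponding values of $t=t_J\cos\theta$ fill an interval of length at least $ct_J/(kr^2)$.

The nodes $\pm t_j$ with $J\le j\le\min\{n,k^4\}$ cut $[-t_J,t_J]$ into gaps of three kinds.

- For $j\le n/2$, we have $t_j\asymp\sigma_j$ and $t_j-t_{j+1}\le C\sigma_j/j\le Ct_J/J$.
- For $j>n/2$, we have $t_j-t_{j+1}\le(\lambda_j-\lambda_{j+1})^{1/2}\le C\sigma_n/\sqrt n\le Ch(\log k)^{-d/2}$.
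- The central gap is at most $2k^{-4\alpha}\le2hk^{-1/2}$.

Since $t_J/J\simeq h$, for large $d$ all gaps are at most $Ct_J/J$, with $C$ independent of $C_1$. For large $C_1$ the interval found above therefore contains a node. At that node $|f|\le k^C$ by (3.1), so $\|F\|_\infty\le2k^C$.

For $|t|\le t_J/3$ the damping factor is at least $1-k3^{-2r}\ge1/2$, so $|f|\le4k^C$ there. Now apply (3.3) on this interval, with $D=2k$, and use $t_J\simeq\sigma_k$. ∎

**Lemma 3.5.** *For a cell $I$ let $H_I=\sup_I(|f|+h|f'|+h^2|f''|)$. Then*
$$\bar\mu(I)H_I^2\lesssim\int_If^2d\mu+k^{-\log k}.$$

*Proof.* For large $d$, Lemma 3.4 gives $|f|\le k^C\exp(4\Lambda)$ on the disc of radius $4h$ about the midpoint of $I$. By Cauchy's estimates, $f$ has a Taylor polynomial $\varphi$ of degree $D\lesssim1$ for which the quantity $H_I$ of $f-\varphi$ is at most $k^{-\log k}$.

By Markov's inequality, the quantity $H_I$ of $\varphi$ is $\lesssim\sup_I|\varphi|$. The same inequality shows that $|\varphi|\ge\frac12\sup_I|\varphi|$ on a subinterval $I'$ of length $h/(4D^2)$. For large $d$, Lemma 3.3 gives
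$$\mu(I')\ge(cD^{-C}-\varepsilon)\bar\mu(I)\gtrsim\bar\mu(I).$$
Hence $\bar\mu(I)\sup_I\varphi^2\lesssim\int_I\varphi^2d\mu$. The claim follows because $\mu(I)\le2\bar\mu(I)\le C$. ∎

From now on let $p=\pi_m/\|\pi_m\|_m$ and $G=G_m$. The zeros of $f$ are then $\pm\zeta_1,\dots,\pm\zeta_k$, with all $\zeta_l>0$. Put
$$N(y)=\sum_l\frac{y^2}{y^2+\zeta_l^2},\qquad N_0(y)=\#\{l:\zeta_l\le y\}.$$

**Lemma 3.6.** *There is $y_0\simeq h$, $y_0\ge h$, such that $N(y)\lesssim y/h\lesssim N_0(y/2)$ for $y_0\le y\le\sigma_k$.*

*Proof.* Let $\Omega$ be an even polynomial of degree at most $2k$. Then $f$ is orthogonal to $(\Omega(t)-\Omega(\mathrm iy))/(t^2+y^2)$. Applying this fact to $\Omega$ and to $f$ itself gives
$$\Omega(\mathrm iy)\,G(y)=f(\mathrm iy)\int\frac{f\Omega}{t^2+y^2}\,d\mu.$$
Take $J=\lfloor k/2\rfloor$ and
$$\Omega(t)=T_{2(k-J)}(t/\sigma_J)\prod_{j\le J}(1-t^2/t_j^2),$$
where $T_{2(k-J)}$ is the Chebyshev polynomial. Then $|\Omega|\le1$ at every node, and $|\Omega(\mathrm iy)|\ge\frac12\exp(cy/h)$ for $y\le\sigma_k$. Also $G(y)\ge1/2$, and the integral is at most $k/y^2$ in modulus. With Lemma 3.4, the function $\psi(y)=\log|f(\mathrm iy)|$ therefore satisfies
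$$cy/h-C\log k\le\psi(y)\le\Lambda y/h+C\log k.$$
The lower bound holds for $h\le y\le\sigma_k$, and the upper bound for all $y>0$.

Now $y\psi'(y)=2N(y)$ is increasing. Hence $N(y)\le\psi(2y)-\psi(y)\lesssim y/h$. We may assume $c\le1$, and with $R=2\Lambda/c$ we also get
$$2N(y)\log R\ge\psi(y)-\psi(y/R)\ge cy/(2h)-C\log k.$$
Thus $N(y)\simeq y/h$ for $Ch\log k\le y\le\sigma_k$.

Finally, $N_0(y)\ge N(y/R')-2N(y)/R'^2$ for every $R'\ge1$. Taking for $R'$ a large power of $\log k$ gives the bound on $N_0$. ∎

*Proof of Theorem 3.2.* Part (c) follows from $N_0(y_0/2)>0$.

For (b), let $p$ be any polynomial of degree at most $k$ with $\|p\|_m=1$. The terms with $t_j>h$ are covered by $\lambda_j\ge(t_j^2+h^2)/2$. On $I=[0,h]$, Lemma 3.3 for the index $m-1$ gives $\sum_{t_j\in I}w_j/\lambda_j\le Ch^{-2}\bar\mu(I)$. These terms thus contribute at most $Ch^{-2}\bar\mu(I)H_I^2$, and Lemma 3.5 applies. Its error term is absorbed because the right-hand side of (b) is at least $1/2$.

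For (a), let $\chi(u)=\max\{1-u,0\}^2$ and define
$$\Phi(y)=-\int\chi(t^2/y^2)\,\frac{(f^2)'(t)}{4t}\,d\mu(t).$$
We show that $\Phi(y)$ is comparable to $yG(y)/h$ and that it hardly changes with $y$.

*Step 1: the size of $\Phi$.* We have $(f^2)'/(4t)=\sum_lf^2/(t^2-\zeta_l^2)$. Each term of this sum has integral zero, by orthogonality. Hence
$$\Phi(y)=\frac1{y^2}\int f^2\sum_l\Delta\Big(\frac{t^2}{y^2},\frac{\zeta_l^2}{y^2}\Big)d\mu,\qquad\Delta(u,v)=\frac{\chi(v)-\chi(u)}{u-v}.$$
Since $\chi$ is nonincreasing and convex, the symmetric function $\Delta$ is nonnegative and nonincreasing in each variable. It vanishes when $u,v\ge1$, and $\Delta(u,0)\le\min\{2,1/u\}$. It follows that $\Delta(u,v)\le6/((1+u)(1+v))$. For $v\le1/4$ we also have $\Delta(u,v)\ge\Delta(u,\frac14)\ge1/(2(1+u))$. Therefore
$$\tfrac12N_0(y/2)G(y)\le\Phi(y)\le6N(y)G(y).$$
By Lemma 3.6,
$$\Phi(y)\simeq\frac yh\,G(y),\qquad y_0\le y\le\sigma_k.\tag{3.4}$$

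*Step 2: the change of $\Phi$.* Let $y_0\le y\le L/3$. Then
$$\Phi(y)-\Phi(2y)=\int\xi\,(f^2)'d\mu,\qquad\xi(t)=\frac{\chi(t^2/(4y^2))-\chi(t^2/y^2)}{4t}.$$
The function $\xi$ is $C^1$ and vanishes for $t\ge2y$. It satisfies $|\xi|\le Ct/y^2$ and $|\xi'|\le C/y^2$.

Let $W$ be the sum of $\bar\mu(I)H_I^2$ over the cells that meet $[0,2y]$. These cells lie in $[0,3y]$, so Lemma 3.5 and $G\ge1/2$ give $W\lesssim y^2G(y)$.

We split $\mu$ into $\bar\mu$ and $\mu-\bar\mu$. Since $\xi\varrho\to0$ at $t=0$, integration by parts gives
$$\Big|\int\xi(f^2)'d\bar\mu\Big|=\Big|\int(\xi\varrho)'f^2dt\Big|\le\frac{CW}{y^2}.$$
For $\phi=\xi(f^2)'$, integration by parts on a cell and Lemma 3.3 give
$$\Big|\int_I\phi\,d(\mu-\bar\mu)\Big|\le\varepsilon\bar\mu(I)\Big(\sup_I|\phi|+h\sup_I|\phi'|\Big)\le\frac{C\varepsilon}{yh}\,\bar\mu(I)H_I^2.$$
Adding these bounds and using (3.4), we obtain
$$|\Phi(2y)-\Phi(y)|\le\Lambda'\Big(\frac hy+\varepsilon\Big)\Phi(y),\tag{3.5}$$
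where $\Lambda'\lesssim1$ does not depend on $d$.

*Step 3: iteration over the scales.* Now fix $d$ so large that also $\Lambda'\varepsilon\le1/(8\log k)$. Start at $y=\max\{y_0,8\Lambda'h\}$ and double $y$ until it exceeds $L/3$. There are at most $\log_2k$ steps, and the relative errors in (3.5) sum to less than $1/2$. So the values of $\Phi$ at all these scales agree within an absolute factor.

At the last scale $y\simeq\sigma_k$. Jensen's inequality and Lemma 3.1 give $(y^2+C\lambda_k)^{-1}\le G(y)\le y^{-2}$, so $\Phi(y)\simeq k/\lambda_k$ there. The same then holds at every scale, and (3.4) gives $G(y)\simeq1/(\sigma_ky)$ at each of them. Since $G$ decreases and $y^2G$ increases, the estimate extends to all $h\le y\le\sigma_k$. ∎

## 4. The norms of $\Pi_k^{(m)}$ and the smallest Ritz value

Let $\theta_k$ be the smallest Ritz value at step $k$, that is, the minimum of $\|Ay\|/\|y\|$ over $\mathcal K_k$. Then $\theta_k^2$ is the smallest zero of $\pi_0$.

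**Theorem 4.1.** *Assume (1.3), or the same singular values with $\hat b=0$. With high probability,*
$$\nu_1\lesssim k^{1/2},\qquad\nu_2\lesssim k^{3/2},\qquad\theta_k\gtrsim\sigma_k/k.$$
*If $n\ge k^{1+1/\alpha}$, then with high probability*
$$\|\Pi_k^{(1)}\|=\frac{\|A^Tr_k^{lsqr}\|}{\|A^Tr_k^{lsmr}\|}\simeq k^{1/2},\qquad\|\Pi_k^{(2)}\|\simeq\nu_2\simeq k^{3/2},\qquad\theta_k\simeq\sigma_k/k.$$

*Proof.* For $m=1,2$ and $\deg p\le k$, we claim that
$$\|p\|_{m-1}\lesssim h^{-1}\|p\|_m,\qquad\|\pi_m\|_{m-1}^2\lesssim\frac k{\lambda_k}\|\pi_m\|_m^2.\tag{4.1}$$
If (3.2) holds, this follows from Theorem 3.2(a) and (b). If it fails, then $\sigma_n^{-2}\lesssim1/(nh^2)\le k/\lambda_k\le h^{-2}$, and (4.1) follows from $\|p\|_{m-1}\le\|p\|_m/\sigma_n$. In particular $\theta_k\gtrsim h$.

Put $\kappa_m=\|\pi_m\|_{m-1}/\|\pi_{m-1}\|_{m-1}$, so that
$$\nu_1=\kappa_1,\qquad\nu_2=\frac{\|\pi_2\|_0}{\|\pi_2\|_1}\cdot\kappa_2\cdot\frac{\|\pi_1\|_2}{\|\pi_1\|_1}.\tag{4.2}$$
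The minimality of $\pi_m$ among monic polynomials and Lemma 3.1 give $\|\pi_m\|_m\le\|\pi_{m-1}\|_m\le C\sigma_k\|\pi_{m-1}\|_{m-1}$. With (4.1) this yields $\kappa_m\lesssim k^{1/2}$. Then (4.2) yields $\nu_2\lesssim h^{-1}k^{1/2}\sigma_k=k^{3/2}$.

Now let $n\ge k^{1+1/\alpha}$, that is, $\sigma_n\le h$. Then (3.2) holds and $t_j^2\le\lambda_j\le t_j^2+h^2$. Theorem 3.2(c) gives $\theta_k\lesssim h$. Theorem 3.2(a) gives the three bounds
$$\frac{\|\pi_m\|_{m-1}^2}{\|\pi_m\|_m^2}\ge G_m(h)\gtrsim\frac k{\lambda_k}\qquad(m=1,2),\tag{4.3}$$
$$\frac{\|\pi_m\|_{m+1}^2}{\|\pi_m\|_m^2}\ge\frac1{G_m(y)}-y^2\gtrsim\lambda_k\qquad(m=0,1),\tag{4.4}$$
$$\frac{\|\pi_2\|_0^2}{\|\pi_2\|_2^2}\ge\frac{G_2(h)-G_2(y')}{y'^2-h^2}\gtrsim\frac k{h^2\lambda_k}.\tag{4.5}$$
Here $y=\sigma_k(\log k)^{-C}$ and $y'=h(\log k)^C$ with $C$ large, and (4.4) uses Jensen's inequality. From (4.5) and (4.1) we get $\|\pi_2\|_0\gtrsim h^{-1}\|\pi_2\|_1$.

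It remains to bound $\kappa_m$ from below. The polynomial $\omega=\pi_{m-1}-\pi_m$ has degree less than $k$ and is $\langle\cdot,\cdot\rangle_m$-orthogonal to all polynomials of degree less than $k-1$. It is thus a multiple of the polynomial $\pi_m$ of step $k-1$, so (4.3) applies to it too. Also $\|\omega\|_{m-1}\le\|\pi_m\|_{m-1}$, because $\langle\omega,\pi_{m-1}\rangle_{m-1}=0$. By (4.4) and (4.3),
$$\lambda_k\|\pi_{m-1}\|_{m-1}^2\lesssim\|\pi_{m-1}\|_m^2=\|\pi_m\|_m^2+\|\omega\|_m^2\lesssim\frac{\lambda_k}k\|\pi_m\|_{m-1}^2.$$
Hence $\kappa_m\gtrsim k^{1/2}$, and (4.2) gives $\nu_2\gtrsim k^{3/2}$. By (2.1), $\|\Pi_k^{(2)}\|$ differs from $\nu_2$ by at most $\|\Pi_{k+1}^{(1)}\|\lesssim k^{1/2}$. ∎

**Remark 4.1.** The usual bound for least-squares projection is $\|\Pi_k^{(1)}\|\le1+\|A(I-Q_kQ_k^T)\|/\theta_k$; compare [14]. For large $n$ its right-hand side is at least $\sigma_{k+1}/\theta_k\simeq k$. It therefore misses the true norm by a factor of about $k^{1/2}$.

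**Remark 4.2.** The theorem is uniform in $\eta$. For small $\eta$ and large $n$, a Ritz value below $k_0^{-\alpha}$ thus appears after about $k_0^{\alpha/(\alpha+1)}$ steps, long before step $k_0$. So for every $\alpha>1/2$ we are in the situation where [10] expects inheritance to fail.

## 5. The discrete Picard condition for the projected problems

We return to the unscaled model (1.3), with $s>1/2$. Define
$$\delta_k=\min\{1,(k_0/k)^{\alpha+s}\},$$
which is the signal-to-noise ratio of the $k$th coefficient, capped at one. For fixed $\eta$ we have $\delta_k\sqrt k\to0$.

**Theorem 5.1.** *With high probability, and with constants independent of $n$ and $\eta$,*
$$\begin{aligned}
\|\hat x_k^{cgme}-x_{true}\|&\le Ck^{1/2-s},\\
\|\hat x_k^{lsqr}-x_{true}\|&\lesssim k^{1/2-s}(1+\delta_k\sqrt k),\\
\|\hat x_k^{lsmr}-x_{true}\|&\lesssim k^{3/2-s}(1+\delta_k\sqrt k).
\end{aligned}$$

*Proof.* By Lemma 3.1, the first error is at most $k2^{-k/2}+(\sum_{j>k/20}x_j^2)^{1/2}\le Ck^{1/2-s}$.

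For the other two we condition on all the moduli $|b_j|$. These determine the polynomials $\pi_m$ and all the events used in Sections 3 and 4. With $S_j=\operatorname{sign}b_j$ we can write
$$z_m^Tx_{true}=\sum_ja_jS_j,\qquad|a_j|=|v_j^Tz_m|\,|x_j|,$$
where the $a_j$ are determined by the moduli. Since $z_m\perp\mathcal K_k$, Lemma 3.1 gives $|a_j|\le2^{-k/2}$ for $j\le k/20$. As $\|z_m\|=1$, it follows that
$$V^2:=\sum_ja_j^2\le Ck^{-2s},\qquad\sum_j|a_j|\le Ck^{1/2-s}.$$

Given the moduli, the signs are independent, and $|\mathbb ES_j|=\tanh(|b_j|\sigma_j^{1+\beta}/\eta^2)$. With high probability $|b_j|\le\sigma_j^{1+\beta}+\eta\log j$ for all $j>k/20$. On that event,
$$|\mathbb ES_j|\le C\delta_k\log k\qquad(j>k/20).\tag{5.1}$$
The conditional mean of $z_m^Tx_{true}$ is therefore at most $k2^{-k/2}+C\delta_kk^{1/2-s}\log k$ in modulus. By Hoeffding's inequality, the deviation from this mean exceeds $V\log k$ with probability at most $2\exp(-\frac12\log^2k)$. Thus with high probability
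$$|z_m^Tx_{true}|\lesssim k^{-s}(1+\delta_k\sqrt k).$$
Insert this bound and Theorem 4.1 into (2.1), first for $m=1$ and then for $m=2$. ∎

For LSQR, the cancellation among the random signs exactly offsets the growth $k^{1/2}$ of the projector. For LSMR a factor $k$ is left over, and the next theorem shows that this loss is real.

**Theorem 5.2.** *If $k\ge k_0\log^2k$ and $n\ge k^{1+1/\alpha}$, then with probability at least $c$,*
$$\|\hat x_k^{lsmr}-x_{true}\|\gtrsim k^{3/2-s}.\tag{5.2}$$
*If $n=\infty$, then almost surely (5.2) holds for infinitely many $k$.*

*Proof.* We keep the notation and conditioning of the previous proof, with $m=2$ and $X=z_2^Tx_{true}$. We have $(v_j^Tz_2)^2=\lambda_j^2(v_j^T\pi_1)^2/\|\pi_1\|_2^2$. So the indices with $\lambda_j\le\frac12\|\pi_1\|_2^2/\|\pi_1\|_1^2$ carry at most half of $\|z_2\|^2$. By (4.4), all other indices satisfy $j\lesssim k$. Hence $V\gtrsim k^{-s}$.

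Since $\delta_k\le k_0/k$, (5.1) gives $|\mathbb ES_j|\le1/2$ for $j>k/20$. Conditionally, therefore,
$$\mathbb EX^2\ge V^2/2,\qquad\mathbb EX^4\le8(\mathbb EX)^4+CV^4\le C(\mathbb EX^2)^2.$$
By the Paley–Zygmund inequality, $|X|\ge V/2$ with conditional probability at least $c$.

By (2.1), the LSMR error is at least $\nu_2|X|-\|\hat x_{k+1}^{lsqr}-x_{true}\|$. With high probability $\nu_2\gtrsim k^{3/2}$ and the subtracted term is $\lesssim k^{1-s}$. So $|X|\ge V/4$ implies (5.2), which proves the first claim.

Let $n=\infty$. By the Borel–Cantelli lemma, almost surely all the high-probability events hold for all large $k$. By Fatou's lemma, the event $\limsup_k|X|/V\ge1/2$ then has conditional probability at least $c$. Changing finitely many signs changes $X$ by $O(2^{-k/2})$, so this is a tail event for the independent signs. By Kolmogorov's zero–one law it has probability one. ∎

We can now answer the question of Section 1.

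**Theorem 5.3.** *Assume (1.3) with $s>1/2$ and Gaussian white noise. Let $\epsilon>0$.*

(i) *There is $K$, independent of $n$, such that $\sup_k\|\hat x_k^{lsqr}\|\le K$ with probability at least $1-\epsilon$. If $s>1$, then $K$ is also independent of $\eta$. If $s\le1$, one can take $K=C(\epsilon,\alpha,\beta)(k_0+2)^{1-s}\log^C(k_0+2)$.*

(ii) *If $s>3/2$, the same holds for $\hat x_k^{lsmr}$ with some $K$ independent of $n$. If $s>2$, this $K$ is also independent of $\eta$.*

(iii) *If $s<3/2$, then $\sup_k\|\hat x_k^{lsmr}\|$ is almost surely infinite for $n=\infty$. For finite $n$ it tends to infinity in probability as $n\to\infty$ with $\eta$ fixed.*

*Proof.* Choose $k_2$, depending only on $\epsilon,\alpha,\beta$, so large that the upper bounds of Theorem 5.1 and the bound $\theta_k\gtrsim\sigma_k/k$ hold for all $k_2\le k<n$ with probability at least $1-\epsilon$. Taking the supremum of the bounds in Theorem 5.1 gives (i) and (ii) for these $k$.

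For $k\le k_2$ we have $\|\Pi_k^{(m)}x_{true}\|\le\theta^{-m}\|x_{true}\|_m\le\theta^{-m}\|x_{true}\|$. Here $\theta=\theta_{k_2}$ if $n>k_2$, and $\theta=\sigma_n\ge k_2^{-\alpha}$ otherwise. In both cases $\theta$ is bounded below in terms of $k_2$. For $k=n$ the projectors are the identity. This proves (i) and (ii).

The first claim in (iii) follows from Theorem 5.2. For the second, realize the finite problems as truncations of the infinite one. For each fixed $k$, the vector $\Pi_k^{(2)}x_{true}$ then converges to its infinite-dimensional counterpart as $n\to\infty$. Hence the suprema tend to infinity almost surely. ∎

The exact power law for the coefficients of $x_{true}$ is not needed for the positive result on LSQR.

**Corollary 5.4.** *Let $n=\infty$, $\sigma_j=j^{-\alpha}$ with $\alpha>1/2$, and let $e$ be Gaussian white noise. If $x_j=O(j^{-s})$ with $s>1/2$, then almost surely $\|\hat x_k^{lsqr}-x_{true}\|\lesssim k^{1/2-s}$ for all large $k$.*

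*Proof.* Since $\hat b$ is square summable, the laws of $(u_j^Tb)$ and $(u_j^Te)$ have the same null sets, by the Cameron–Martin theorem. We may therefore generate $\mathcal K_k$ from $e$ alone, a case covered by Sections 3 and 4. The signs $S_j$ are then unbiased. The proof of Theorem 5.1 applies with $\delta_k=0$ and uses only upper bounds on $|x_j|$. ∎

**Remark 5.1.** Keeping the first $k$ exact SVD components of $x_{true}$ in the model (1.3) leaves an error of order $k^{1/2-s}$. For large $k$, the vector $\hat x_k^{lsqr}$ is as accurate up to logarithms. Tikhonov or TSVD regularization of the projected problem applies a contraction to this vector. So Theorem 5.3(i) also bounds the noise-free part of every hybrid LSQR iterate, whatever the regularization parameter.

**Remark 5.2.** On average over $k$, the LSQR bound is uniform in $\eta$ for every $s>1/2$. Indeed, Bessel's inequality gives $\sum_{l\ge k}(q_{l+1}^Tx_{true})^2\le\|\hat x_k^{cgme}-x_{true}\|^2$. By (2.1) and Theorem 4.1, the root mean square of $\|\hat x_l^{lsqr}-x_{true}\|$ over $k\le l<2k\le n$ is then $\lesssim k^{1/2-s}$, with probability at least $1-C/k$.

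**Remark 5.3.** Theorem 5.3(iii) concerns the projected problems of LSMR at late iterations. It makes no claim about the accuracy of LSMR at semi-convergence.

## 6. Conclusions

For power-law singular values and Gaussian white noise, inheritance of the discrete Picard condition does not require Ritz values in natural order. It is decided by a balance between the norm of an oblique projector and the cancellation produced by the signs of the noise. In the model (1.3), LSQR inherits the condition whenever the original problem satisfies it. LSMR needs one more order of decay, and CGME needs nothing further. For generic rather than random noise, inheritance fails for both LSQR and LSMR.

Three points remain open. We have not decided the endpoint $s=3/2$ for LSMR. We do not know whether the factor $k_0^{1-s}$ in Theorem 5.3(i) can be removed for $s\le1$. Finally, we do not know whether LSQR inherits the condition under white noise for every square-summable $x_{true}$, with no decay assumption on its coefficients.
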